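# How small may ν be in the ν-SVM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a universal kernel, the ν-support vector machine is asymptotically almost optimal if ν is slightly larger than twice the Bayes risk $\mathcal R_P$. Steinwart asked whether the same holds for smaller ν. We show that in general it does not, and that the failure can be abrupt. For every Matérn kernel of smoothness greater than 1 in dimension $d\ge3$, and every prescribed Bayes risk in $(0,1/2)$, we construct a distribution with an atomless but singular marginal for which every fixed $\nu<2\mathcal R_P$ has asymptotic excess risk at least $c_0(1-2\mathcal R_P)$. The constant $c_0>0$ depends neither on ν nor on $\mathcal R_P$. For a modified universal kernel the risk comes arbitrarily close to $1-\mathcal R_P$, the largest possible value.

In contrast, for Gaussian kernels the values slightly below $2\mathcal R_P$ remain almost optimal, provided that the noise is not concentrated on a Lebesgue null set. All results hold with and without offset.

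## 1 Introduction

The parameter of the ν-SVM of Schölkopf, Smola, Williamson and Bartlett [13] is an upper bound on the fraction of margin errors and a lower bound on the fraction of support vectors. These two quantities enter many data-dependent bounds, so it is tempting to choose ν small. For universal kernels, a close *upper* estimate of $2\mathcal R_P$ is an asymptotically almost optimal choice (cf. [15]). At the end of his study of data-dependent bounds, Steinwart [14, Sect. 5] left open whether smaller values are also almost optimal. His accompanying conjecture on the number of support vectors was proved in [16] for slowly decreasing regularization, but that regime does not cover $\nu<2\mathcal R_P$.

If the noise sits on an atom, a small ν can produce the zero solution. This degeneracy does not occur for strictly positive definite kernels and distinct sample points (cf. [4]). The question is therefore mainly of interest for atomless marginals. There, $\nu<2\mathcal R_P$ forces the empirical hinge loss below the smallest achievable hinge risk, so the machine has to overfit.

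The closest results we know on such overfitting concern least squares regression. Interpolation with Laplace and Sobolev kernels is inconsistent in fixed dimension (cf. [12] and [3]). Haas, Holzmüller, von Luxburg and Steinwart [9] extended this to estimators of comparable norm that overfit by a constant fraction. These lower bounds are compatible with an excess risk that becomes small with the noise or with the amount of overfitting. Indeed, kernels with polynomially decaying eigenvalues are the standard example of so-called tempered overfitting (cf. [11]). For classification, Belkin, Ma and Mandal [2] showed that overfitting requires a large norm, which by itself gives no lower bound on the risk.

One might thus expect that underestimating $2\mathcal R_P$ a little does little harm. We show that this is false, even for the widely used Matérn kernels of smoothness $3/2$ and $5/2$ on $\mathbb R^3$. In our examples the Bayes risk may be arbitrarily small, and yet the asymptotic risk jumps by a fixed amount as soon as ν drops below $2\mathcal R_P$. The errors occur on a part of the support that is noiseless, carries a single label, and has positive distance from the rest. The examples use singular marginals. We also show that no such jump occurs for Gaussian kernels if the noise has an absolutely continuous part.

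## 2 Preliminaries

Let $X\subset\mathbb R^d$ be compact, $Y:=\{-1,1\}$, and $P$ a Borel probability measure on $X\times Y$ with marginal $P_X$ and noise level $s(x):=\min\{P(1|x),P(-1|x)\}$. We write $\mathcal R_P(f)$ for the misclassification probability of $\operatorname{sign}f$, where $\operatorname{sign}0:=1$. The Bayes risk is $\mathcal R_P=\int s\,dP_X$, and every $f$ satisfies $\mathcal R_P\le\mathcal R_P(f)\le1-\mathcal R_P$.

Let $k$ be a continuous kernel with RKHS $H$. It is *universal* if $H$ is dense in $C(X)$. Throughout we fix $B:=\{0\}$ (no offset) or $B:=\mathbb R$ (with offset). Given $T=((x_1,y_1),\dots,(x_n,y_n))$ and $\nu\in(0,1)$, the ν-SVM solves

$$\min_{w\in H,\ b\in B,\ \rho\ge0}\ \frac12\|w\|_H^2-\nu\rho+\frac1n\sum_{i=1}^n\big(\rho-y_i(w(x_i)+b)\big)_+ .\tag{1}$$

We denote by $F_{T,\nu}$ the set of all functions $w+b$ obtained from solutions of (1). Without offset this set is nonempty. With offset it is nonempty if both labels occur more than $\nu n/2$ times (cf. [4]). Each label has probability at least $\mathcal R_P$, so for $\nu<2\mathcal R_P$ solutions exist with probability tending to 1.

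The *Gaussian kernels* are $\exp(-\sigma^2|x-x'|^2)$, $\sigma>0$. A *Matérn kernel of smoothness* $\kappa>0$ is a kernel $\varphi(|x-x'|)$ whose Fourier transform is a positive multiple of $(\sigma^2+|\xi|^2)^{-\kappa-d/2}$. We need the following standard properties of Matérn kernels (cf. [18], and [8] for the last one).

- $H$ is the restriction to $X$ of the Sobolev space $H^{\kappa+d/2}(\mathbb R^d)$. In particular, $k$ is universal.
- $\iint k\,d\mu\,d\mu>0$ for every finite signed measure $\mu\ne0$.
- $\varphi$ is smooth and strictly decreasing on $(0,\infty)$.
- If $\kappa>1$, then $k$ is $C^2$, and hence $|w(x)-w(x')|\le c_k\|w\|_H|x-x'|$ for all $w\in H$.
- The RKHS of the restriction of $k$ to a circle is the Sobolev space of order $\kappa+1/2$, with an equivalent norm.

We write $u\preceq v$ if $u\le cv$ for a constant $c>0$ that is independent of $n$, $T$, ν and the chosen solution, and $u\sim v$ if $u\preceq v\preceq u$. "With high probability" means with probability tending to 1 as $n\to\infty$.

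## 3 Lower bounds for ν below twice the Bayes risk

We first recall what happens above the threshold. For a universal kernel, fixed $\nu>2\mathcal R_P$ and $\varepsilon>0$, with high probability

$$\mathcal R_P(f)\le\mathcal R_P+(\nu-2\mathcal R_P)+\varepsilon\qquad\text{for all }f\in F_{T,\nu}.\tag{2}$$

This is essentially the result of [15], and a short derivation is given after Lemma 1. Our main result shows that nothing of this kind holds on the other side of $2\mathcal R_P$.

**Theorem 1.** *Let $d\ge3$, let $X\subset\mathbb R^d$ be compact with nonempty interior, and let $k$ be a Matérn kernel of smoothness $\kappa>1$. Then there is a constant $c_0>0$ with the following property. For every $R\in(0,1/2)$ there is a distribution $P$ with atomless marginal and $\mathcal R_P=R$ such that, for all $0<\nu_1\le\nu_2<2R$,*

$$P^n\Big(T:\ \mathcal R_P(f)\ge R+c_0(1-2R)\ \text{ for all }\nu\in[\nu_1,\nu_2],\ f\in F_{T,\nu}\Big)\to1 .$$

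One distribution serves for all $\nu<2R$. Since the statement is uniform on $[\nu_1,\nu_2]$, choosing ν from this interval by a data-dependent rule does not help. Letting $R\to0$, we also see that the overfitting is not tempered: no function of $\mathcal R_P$ that tends to 0 with $\mathcal R_P$ bounds the asymptotic risk.

For general universal kernels the jump can be as large as is logically possible.

**Theorem 2.** *Let $X$ be as in Theorem 1. There is a universal kernel on $X$ with the following property. For all $R\in(0,1/2)$ and $\varepsilon>0$ there is a distribution $P$ with atomless marginal and $\mathcal R_P=R$ such that, for all $0<\nu_1\le\nu_2<2R$,*

$$P^n\Big(T:\ \mathcal R_P(f)\ge1-R-\varepsilon\ \text{ for all }\nu\in[\nu_1,\nu_2],\ f\in F_{T,\nu}\Big)\to1 .$$

*Moreover, with high probability all these solutions have at least $(1-2R-\varepsilon)n$ support vectors.*

For small $R$ and ε, these classifiers are wrong almost everywhere although their fraction of margin errors is below $2R$. Their fraction of support vectors is close to 1 rather than close to ν. Thus, of the two empirical quantities that ν is meant to control, only the second reveals the failure.

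Both theorems use a distribution with three parts.

1. The noise lies on a circle and has a very concentrated marginal. Fitting any fixed fraction of it forces an extremely weak regularization.
2. A short segment carries a noiseless problem whose mass accumulates at the decision boundary, as in [14, Prop. 5]. Under weak regularization the decision function becomes very steep there.
3. A second circle has this segment on its axis and carries only the label $+1$. The steep slope pushes the decision function down on this circle, and by symmetry the push is uniform. The function is held up at the sample points and sags below zero between them.

## 4 A positive result for Gaussian kernels

In an important special case the question of [14] has a positive answer for ν close to the threshold.

**Theorem 3.** *Let $k$ be a Gaussian kernel on a compact set $X\subset\mathbb R^d$, $d\ge1$. Assume that the measure $s\,dP_X$ has a nonzero absolutely continuous part with respect to Lebesgue measure. Then for every $\varepsilon>0$ there is an $\eta>0$ such that*

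$$P^n\Big(T:\ \mathcal R_P(f)\le\mathcal R_P+\varepsilon\ \text{ for all }\nu\in[2\mathcal R_P-\eta,\,2\mathcal R_P),\ f\in F_{T,\nu}\Big)\to1 .$$

Here η depends on $P$. Our results do not decide whether a jump can occur for Gaussian kernels and singular atomless noise. For Matérn kernels they leave open the cases $d\le2$, $\kappa\le1$, and absolutely continuous marginals.

## 5 Proofs

We regard $h=w+b$ as a pair in $H\times B$, and write $\|h\|:=\|w\|_H$ and $L(h):=\sum_{i=1}^n(1-y_ih(x_i))_+$. For a finite signed measure μ let $k\mu:=\int k(x,\cdot)\,d\mu(x)$. We call μ *admissible* if $B=\{0\}$ or $\mu(X)=0$. In this case $\int h\,d\mu=\langle w,k\mu\rangle_H$. Consequently, for admissible $\mu,\omega$ and $b,b'\in B$,

$$\int(k\omega+b')\,d\mu=\langle k\omega,k\mu\rangle_H=\int(k\mu+b)\,d\omega .\tag{3}$$

The first lemma collects the usual optimality conditions (cf. [13] and [4]).

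**Lemma 1.** *Suppose that $L(h)<\nu n$ for some $h$. Then every solution of (1) has $\rho>0$. Put $f:=(w+b)/\rho$, $W:=\rho^{-1/2}$ and $C:=W^2/n$. Then $f=k\mu+b/\rho$ for an admissible $\mu=\sum_i\alpha_iy_i\delta_{x_i}$ with*

$$0\le\alpha_i\le C,\qquad \alpha_i=C\ \text{ if }y_if(x_i)<1,\qquad\alpha_i=0\ \text{ if }y_if(x_i)>1 .$$

*Moreover, $\sum_i\alpha_i=C\nu n$ and*

$$L(f)\le\nu n,\qquad\|f\|\le W\le\frac{\|h\|}{\nu-L(h)/n}.$$

*Proof.* For $w+b=th$ and $\rho=t$ the objective equals $t^2\|h\|^2/2-t(\nu-L(h)/n)$, which is negative for small $t>0$. Hence $\rho>0$. Keeping ρ fixed, we see that $f$ minimizes $\frac12\|f\|^2+CL(f)$. The Kuhn–Tucker conditions of this problem give μ.

Keeping $f$ fixed and varying ρ gives $\|f\|^2=W^2(\nu-L(f)/n)$. Thus $L(f)\le\nu n$ and $\|f\|\le W$, and

$$\sum_i\alpha_i=\int f\,d\mu+CL(f)=\|f\|^2+CL(f)=C\nu n .$$

Finally, $C\nu n=\sum_i\alpha_i\le\int h\,d\mu+CL(h)\le W\|h\|+CL(h)$, which is the bound on $W$. □

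From now on $f$ denotes this normalized function, which has the same sign as $w+b$. Since $L(f)\le n$,

$$y_if(x_i)\ge-n\qquad\text{for all }i.\tag{4}$$

Let $\ell(t):=\min\{2,(1-t)_+\}$. Zhang's inequality [19], applied to $f$ clipped to $[-1,1]$, states that

$$\mathcal R_P(f)-\mathcal R_P\le\mathbb E_P\,\ell(yf(x))-2\mathcal R_P .\tag{5}$$

To obtain (2), note that for $\nu>2\mathcal R_P$ universality provides a fixed $h$ with hinge risk below ν. By Lemma 1, $\|f\|$ is then bounded with high probability. The uniform law of large numbers gives $\mathbb E_P\,\ell(yf(x))\le\nu+\varepsilon$, and (5) applies.

We now prepare the proof of Theorem 1. Let $k$ be the Matérn kernel of that theorem and $\beta:=\kappa+1/2$. After a translation, $X$ contains a ball of some radius $2r$ around 0. Using the first three coordinates, put

$$\Gamma_1:=\{(r\cos\theta,r\sin\theta,r)\},\qquad\Gamma_2:=\{(r\cos\theta,r\sin\theta,-r)\},\qquad z(t):=(0,0,t).$$

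Let $m_1,m_2$ be the uniform distributions on the two circles.

**Lemma 2.** *There are $t_0\in(-r,r)$, an admissible measure $\omega=e_1m_1+e_2m_2+e_0\delta_{z(t_0)}$ with $e_1\ge0$, and $b\in B$ such that $g:=k\omega+b$ satisfies*

$$g=1\text{ on }\Gamma_1,\qquad g=0\text{ on }\Gamma_2,\qquad g(z(t_0))=0,\qquad\tfrac{d}{dt}g(z(t))\big|_{t=t_0}\ne0 .$$

*Proof.* By rotational symmetry, $km_1$, $km_2$ and $k\delta_{z(t)}$ are constant on each circle. By strict positive definiteness, each of the following two interpolation problems therefore has a unique solution with an admissible measure and an offset in $B$:

- $u=k\omega'+b'$ with $\omega'\in\operatorname{span}\{m_1,m_2\}$, $u=1$ on $\Gamma_1$ and $u=0$ on $\Gamma_2$;
- $g_t=k\omega_t+b_t$ with $\omega_t\in\delta_{z(t)}+\operatorname{span}\{m_1,m_2\}$ and $g_t=0$ on $\Gamma_1\cup\Gamma_2$.

The function $G(t,t'):=g_t(z(t'))=\langle k\omega_t,k\omega_{t'}\rangle_H$ is symmetric and $C^1$, and $D(t):=G(t,t)>0$. Put $U(t):=u(z(t))$. For every $t_0$, the function $g:=u-U(t_0)g_{t_0}/D(t_0)$ takes the three required values. Its derivative along the axis at $t_0$ is

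$$\Big(U'-\frac{UD'}{2D}\Big)(t_0)=\sqrt{D(t_0)}\,\Big(\frac U{\sqrt D}\Big)'(t_0).$$

It remains to see that $U/\sqrt D$ is not constant. Reflection of the third coordinate interchanges the circles, so $D$ is even. The difference between $u$ and its reflection is a multiple of $k(m_1-m_2)$, and this multiple is nonzero because the difference equals 1 on $\Gamma_1$. Since φ is strictly decreasing, $k(m_1-m_2)$ does not vanish at $z(t)$ for $t\ne0$. Hence $U$ is not even on $(-r,r)$, and a suitable $t_0$ exists. Finally, $e_1=\int g\,d\omega=\|k\omega\|_H^2\ge0$. □

The next lemma describes the sagging. Let $\mathbb T:=\mathbb R/2\pi\mathbb Z$ carry its normalized measure $|\cdot|$. Given positive numbers $\Lambda(j)=\Lambda(-j)$, $j\neq 0$, define

$$Q(v,h):=\sum_{j\ne0}\hat v(j)\overline{\hat h(j)}\,/\,\Lambda(j).$$

The lower estimate in the proof is Bakhvalov's fooling function argument [1]. The upper estimate uses local polynomial approximation on a partition adapted to the sample, in the spirit of [10].

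**Lemma 3.** *Assume $\Lambda(j)\sim|j|^{-2\beta}$. There is a constant $c_1>0$, depending only on Λ, such that $N$ independent uniform points $\theta_i\in\mathbb T$ have the following property with probability tending to 1 as $N\to\infty$.*

*Let $M\ge1$, let $\alpha_i\ge0$ with $A:=\sum_i\alpha_i\ge MN^{2\beta+1}$, and let ψ be measurable with $A/2\le\psi\le3A/2$. Let $v\in H^\beta(\mathbb T)$ satisfy $v(\theta_i)\ge-M$ for all $i$, $v(\theta_i)\le1$ whenever $\alpha_i>0$, and*

$$Q(v,h)=\sum_i\alpha_ih(\theta_i)-\int h\psi\qquad\text{for all }h\in H^\beta(\mathbb T).\tag{6}$$

*Then $|\{v<0\}|\ge c_1$.*

*Proof.* All constants in this proof depend only on Λ. With probability tending to 1, at least $N/4$ of $N$ equal arcs contain no sample, the largest gap between neighbouring samples is at most $N^{-1/2}$, and the gaps $\Delta_i$ satisfy

$$\sum_i\Delta_i^{4\beta+1}\preceq N^{-4\beta}.\tag{7}$$

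The last assertion follows from the law of large numbers, since the gaps are distributed as independent exponential variables divided by their sum. Put $E:=Q(v,v)$ and $\zeta:=|\{v<0\}|$.

*Lower estimate of $E$.* Place a rescaled copy of a fixed smooth nonnegative bump of height 1 in each empty arc, and let $h$ be their sum. Then $\int h\succeq1$. Moreover, $\|h^{(l)}\|_\infty\preceq N^l$ for $l\le\lceil\beta\rceil$, so $Q(h,h)\preceq N^{2\beta}$ by Hölder's inequality. By (6), $|Q(v,h)|\succeq A$. The Cauchy–Schwarz inequality yields

$$E\succeq A^2N^{-2\beta}\ge AMN .\tag{8}$$

*A partition.* Fix a large integer $l_0$, to be specified below. Call a dyadic arc *good* if each of its $2^{l_0}$ equal subarcs contains a sample. For large $N$ the whole circle is good. Starting from it, split an arc into its halves as long as both halves are good. This gives a finite partition into good arcs $I$, each of which contains an empty subarc of length $2^{-l_0-1}|I|$. These subarcs are disjoint, so (7) gives

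$$\sum_I|I|^{4\beta+1}\preceq N^{-4\beta}.\tag{9}$$

Let $|v|_{\beta,I}$ be the Sobolev–Slobodeckij seminorm of order β on $I$. Then $\sum_I|v|_{\beta,I}^2\preceq E$. By the Bramble–Hilbert lemma (cf. [6]), the Sobolev embedding and scaling, there is a polynomial $p_I$ of degree less than β with

$$\epsilon_I:=\sup_I|v-p_I|\preceq|I|^{\beta-1/2}|v|_{\beta,I}.$$

*A local estimate.* With $\zeta_I:=|I\cap\{v<0\}|$ we claim that

$$-\int_Iv\psi\ \preceq\ A(M+\epsilon_I)\zeta_I .\tag{10}$$

Let $S:=\sup_I|p_I|$. Every point of $I$ is within $2^{-l_0}|I|$ of a sample in $I$, and at that sample $p_I\ge-M-\epsilon_I$. By Markov's inequality for polynomials and the equivalence of norms in finite dimension, there are $c,c'>0$ depending only on β such that

$$\sup_Iv_-\le M+2\epsilon_I+c\,2^{-l_0}S,\qquad\int_I|v|\ge(c'S-\epsilon_I)|I| ,$$

where $v_-:=\max\{0,-v\}$. The bounds on ψ imply

$$v\psi\ge\tfrac A2|v|-2Av_- .\tag{11}$$

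Choose $l_0$ with $c\,2^{-l_0}\le c'/8$. Then $\int_Iv\psi\ge A|I|\,(c'S/4-2M-5\epsilon_I)$. If the right side is nonnegative, (10) is trivial. Otherwise $\sup_I|v|\le S+\epsilon_I\preceq M+\epsilon_I$, and (10) follows from $-\int_Iv\psi\le\frac32A\int_Iv_-$.

*Upper estimate of $E$.* We use $\zeta_I^2\le|I|^{3/2}\zeta_I^{1/2}$, the Cauchy–Schwarz inequality twice, and (9):

$$\sum_I\epsilon_I\zeta_I\preceq\sqrt E\Big(\sum_I|I|^{2\beta+1/2}\zeta_I^{1/2}\Big)^{1/2}\le\sqrt E\Big(\sum_I|I|^{4\beta+1}\Big)^{1/4}\zeta^{1/4}\preceq\sqrt E\,N^{-\beta}\zeta^{1/4}.$$

Taking $h=v$ in (6) and summing (10), we obtain

$$E\le A-\int v\psi\preceq AM+A\sqrt E\,N^{-\beta}\zeta^{1/4}.$$

By (8), the term $AM$ can be absorbed into the left side for large $N$. Hence $\sqrt E\preceq AN^{-\beta}\zeta^{1/4}$, and comparison with (8) gives $\zeta\succeq1$. □

**Proof of Theorem 1.** Let $a_1:=2\beta+3$. Choose $q\in(0,1/4)$ with $(a_1+1)H_2(2q)\le1/2$, where $H_2$ is the binary entropy in bits. Put

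$$\delta:=\frac1{2\log_2(1/q)}\le\frac14,\qquad a_0:=\frac3{\log_2(1/(1-q))},\qquad a_2:=\kappa a_0+2,\qquad\gamma:=\frac\delta{2a_2}.$$

Take $t_0$, ω and $g$ from Lemma 2. Choose $r_0\in(0,r-|t_0|)$ such that the derivative of $\tau\mapsto g(z(t_0+\tau))$ has no zero on $[-r_0,r_0]$. This function then changes sign at 0, and its modulus is $\succeq|\tau|$.

Let $p_0,p_1>0$ with $p_0+p_1=1-2R$. We define $P$ as the following mixture.

- With probability $2R$, the point $x\in\Gamma_2$ has angle $2\pi\sum_{j\ge1}\xi_j2^{-j}$, where the $\xi_j$ are independent Bernoulli variables with mean $q$. The label is an independent fair sign.
- With probability $p_0$, we have $x=z(t_0+\tau)$, where τ is symmetric and $\Pr(|\tau|\le u)=(u/r_0)^\gamma$ for $0\le u\le r_0$. The label is $-\operatorname{sign}g(x)$.
- With probability $p_1$, the point $x$ is uniform on $\Gamma_1$ and the label is $+1$.

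Then $P_X$ is atomless and $\mathcal R_P=R$. Fix $0<\nu_1\le\nu_2<2R$. The high probability events below depend only on $T$. On these events the estimates hold for all $\nu\in[\nu_1,\nu_2]$ and all solutions at once.

*Step 1: with high probability, $n^{a_1}\le W\le n^{a_2}$.*

A dyadic arc of generation $m$ in $\Gamma_2$ has probability at most $(1-q)^m$. Thus two given samples lie on $\Gamma_2$ within distance $n^{-a_0}$ with probability $\preceq n^{-3}$, and with high probability there is no such pair. The labels on $\Gamma_2$ can then be interpolated by at most $n$ smooth bumps of radius $n^{-a_0}$, each of norm $\preceq n^{\kappa a_0}$.

To their sum we add a fixed smooth function, bounded by 1, that vanishes on $\Gamma_2$, equals 1 on $\Gamma_1$, and equals the label on the segment outside a neighbourhood of $z(t_0)$ of probability at most $\nu_1/5$. With high probability the resulting $h$ satisfies $L(h)\le\nu_1n/2$ and $\|h\|\preceq n^{\kappa a_0+1}$. Hence Lemma 1 applies, and $W\le n^{a_2}$ for large $n$.

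For the lower bound choose $m$ with $n^{a_1+1}\le2^m<2n^{a_1+1}$. Consider the arcs of generation $m$ in $\Gamma_2$ whose binary address contains at most $2qm$ ones. There are at most $2^{mH_2(2q)}\le2\sqrt n$ of them, and their total probability tends to $2R$. Let $n_I^+$ and $n_I^-$ count the two labels in such an arc $I$. By the Cauchy–Schwarz inequality, $\mathbb E\sum_I|n_I^+-n_I^-|\preceq n^{3/4}$. With high probability there are therefore $(R-o(1))n$ disjoint pairs of samples with opposite labels, each pair lying in one arc.

If $W<n^{a_1}$, then $f$ varies by $O(1/n)$ on each arc, and every pair contributes at least $2-O(1/n)$ to $L(f)$. This gives $L(f)\ge(2R-o(1))n$, contradicting $L(f)\le\nu_2n$.

*Step 2: with high probability,*

$$\sup_{\Gamma_2}|f|\preceq n^{-\delta}W,\qquad\sup_{\Gamma_1}f_-\preceq n^{-\delta}W.\tag{12}$$

Every arc of generation $\lfloor\delta\log_2n\rfloor$ in $\Gamma_2$ has probability at least $2Rn^{-1/2}$. With high probability each of these arcs contains samples of both labels. By (4) and the Lipschitz estimate, $|f|\preceq n+n^{-\delta}W$ on $\Gamma_2$.

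Likewise, with high probability every point of $\Gamma_1$ is within $n^{-1/2}$ of a sample on $\Gamma_1$. Over this distance $f$ varies by $\preceq n^{-1/4}W\le n^{-\delta}W$, so (4) gives $f_-\preceq n+n^{-\delta}W$ on $\Gamma_1$. Since $n\le n^{-\delta}W$ by Step 1, (12) follows.

*Step 3: with high probability, the total weight $A:=\sum_{x_i\in\Gamma_1}\alpha_i$ satisfies*

$$A\succeq n^{-\delta/2}W.\tag{13}$$

Put $u_0:=1/(2c_kW)$. On the part $|\tau|\le u_0$ of the segment, $f$ varies by at most 1. Each of the sets $\{u_0/2\le\pm\tau\le u_0\}$ has probability $\succeq W^{-\gamma}\ge n^{-\delta/2}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with high probability the empirical and true probabilities of all subintervals of the segment differ by at most $n^{-1/3}$. Hence both sets contain $\succeq n^{1-\delta/2}$ samples.

The two sets carry opposite labels. By (4) this implies $|f(z(t_0))|\le n+1$. It also implies that in at least one of the sets all samples have $y_if(x_i)<1$, and hence $\alpha_i=C$. Summing over the samples on the segment, we get

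$$\Sigma:=\sum_{x_i\notin\Gamma_1\cup\Gamma_2}\alpha_i|g(x_i)|\ \succeq\ Cn^{1-\delta/2}u_0\ \succeq\ n^{-\delta/2}W .$$

By the choice of the labels, $\int g\,d\mu=A-\Sigma$. On the other hand, (3), (12) and $e_1\ge0$ give

$$\int g\,d\mu=e_1\int f\,dm_1+e_2\int f\,dm_2+e_0f(z(t_0))\ge-O(n^{-\delta}W).$$

This proves (13). In particular, $n^{-\delta}W=o(A)$, and $A\ge n^{2\beta+2}$ for large $n$.

*Step 4: the equation on $\Gamma_1$.*

Parametrize both circles by $\theta\in\mathbb T$. Let $v_l$ and $\mu_l$ be the restrictions of $f$ and μ to $\Gamma_l$. On $\Gamma_l\times\Gamma_{l'}$ the kernel is an even function of $\theta-\theta'$, whose Fourier coefficients we denote by $K_{ll'}(j)$. The offset and the contributions of the samples on the axis are constant on each circle. Therefore

$$\hat v_l(j)=K_{l1}(j)\hat\mu_1(j)+K_{l2}(j)\hat\mu_2(j),\qquad j\ne0,\quad l=1,2 .$$

We have $K_{11}(j)=K_{22}(j)\sim|j|^{-2\beta}$. The coefficients $K_{12}(j)=K_{21}(j)$ decay faster than every power, since $k$ is smooth on $\Gamma_1\times\Gamma_2$. Each matrix $(K_{ll'}(j))_{l,l'}$ is strictly positive definite. Hence

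$$\Lambda(j):=K_{11}(j)-K_{12}(j)^2/K_{22}(j)\sim|j|^{-2\beta}.$$

Define a real function ψ by $\hat\psi(0):=A$ and $\hat\psi(j):=-K_{12}(j)\hat v_2(j)/(K_{22}(j)\Lambda(j))$ for $j\ne0$. Eliminating $\hat\mu_2(j)$ gives

$$\hat v_1(j)/\Lambda(j)=\hat\mu_1(j)-\hat\psi(j)\quad(j\ne0),\qquad\hat\mu_1(0)=\hat\psi(0).\tag{14}$$

Thus $v_1\in H^\beta(\mathbb T)$ satisfies (6). The rapid decay of $K_{12}$, together with (12) and (13), yields

$$\|\psi-A\|_\infty\preceq\|v_2\|_\infty=o(A).$$

Now condition on the number $N\le n$ of samples on $\Gamma_1$, which tends to infinity in probability. By (4), Lemma 1 and Step 3, all assumptions of Lemma 3 hold with $M=n$. Hence, with high probability, $f<0$ on a fraction at least $c_1$ of $\Gamma_1$. The circle $\Gamma_2$ contributes exactly $R$ to the risk of any classifier, so $\mathcal R_P(f)\ge R+p_1c_1$.

The sequence Λ, and hence $c_1$, depends only on $k$ and $r$. Taking $p_0=p_1$ proves the theorem with $c_0:=c_1/2$. □

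**Proof of Theorem 2.** Let $k$ be a Matérn kernel with $\kappa=5/2$, so that $\beta=3$. Let $\theta(x)$ be the polar angle of the first two coordinates of $x$. Choose a continuous function χ that equals 1 on $\Gamma_1$, vanishes on $\Gamma_2$, and vanishes near the set where these two coordinates are both zero. Define

$$k^\sharp(x,x'):=k(x,x')+\chi(x)\chi(x')\sum_{j\ne0}j^{-2}e^{ij(\theta(x)-\theta(x'))}.$$

This is a continuous kernel. Its RKHS contains that of $k$, with no increase of norms, so $k^\sharp$ is universal. We use the distribution of the previous proof with $p_0<\varepsilon/2$.

The added term does not change $km_1$, $km_2$ or $k\delta_{z(t)}$, so Lemma 2 holds with the same $g$ and ω. The Lipschitz estimates on $\Gamma_2$ and on the axis are also unchanged. On $\Gamma_1$ we have $|f(x)-f(x')|\preceq\|f\|\,|x-x'|^{1/2}$, which is all that Step 2 used. Hence Steps 1–3 remain valid. Step 4 gives (14) and $\|\psi-A\|_\infty=o(A)$, with Λ replaced by $\Lambda^\sharp(j):=\Lambda(j)+j^{-2}$.

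Write $v:=v_1$. By (14) its Fourier series converges absolutely, and

$$0\le\sum_{j\neq0}|\hat v(j)|^2/\Lambda^\sharp(j)=\int v\,d\mu_1-\int v\psi\le A-\int v\psi .$$

Together with (11), (12) and (13), this yields $\int|v|\le2+4\int v_-=o(A)$.

Since $\Lambda(j)\sim j^{-6}$, we have $1/\Lambda^\sharp(j)=j^2+O(j^{-2})$. Thus (14) says that, in the sense of distributions,

$$-v''=\mu_1-\psi+e,\qquad\text{where }\ \|e\|_\infty\preceq\int|v|=o(A).$$

Between neighbouring support vectors on $\Gamma_1$ we therefore have $v''\ge A/2$. Such support vectors exist because $A>0$, and $v\le1$ at each of them. If $\Delta(\theta)$ denotes the angular distance from θ to the nearest one, it follows that

$$v(\theta)\le1-A\,\Delta(\theta)^2/4 .$$

By Step 3, $A\ge n^8$. For large $n$ we conclude that $v(\theta)<-n$ whenever $\Delta(\theta)\ge n^{-3}$. Hence $f<0$ on all but a fraction $O(n^{-2})$ of $\Gamma_1$, and

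$$\mathcal R_P(f)\ge R+p_1-o(1)\ge1-R-\varepsilon .$$

Finally, with high probability the samples on $\Gamma_1$ have mutual angular distances at least $n^{-3}$. By (4), each of them must then be a support vector. With high probability there are at least $(1-2R-\varepsilon)n$ of them. □

**Proof of Theorem 3.** After rescaling we may assume $X\subset[-1,1]^d$. Fix $\vartheta\in(0,1)$ and let $m:=\lceil(\vartheta n)^{1/d}\rceil$. We first show that polynomials of degree $O(m)$ already push the empirical hinge loss below $2\mathcal R_P$. This will confine $f$ to a neighbourhood of a space of dimension $O(\vartheta n)$.

*Step 1: a partition of unity.* For $u_j:=(2j-1)\pi/(2m)$, $1\le j\le m$, consider the Hermite–Fejér polynomials

$$h_j(\cos u):=\frac{\cos^2(mu)\,(1-\cos u\cos u_j)}{m^2(\cos u-\cos u_j)^2}.$$

They have degree at most $2m-1$, are nonnegative on $[-1,1]$, and sum to 1. Moreover, $\sum_j\phi(\cos u_j)h_j\to\phi$ uniformly for every continuous φ (cf. [7]). For $|u-u_j|\le\pi/(2m)$ we have

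$$h_j(\cos u)\ge\frac{\sin^2(m(u-u_j))}{4m^2\sin^2((u-u_j)/2)}\ge\frac4{\pi^2}>\frac13 .$$

Taking tensor products, we obtain a partition of the cube into $m^d$ boxes $J$ of volume at most $(\pi/m)^d$, and polynomials $b_J$ of degree less than $2dm$. On the cube they satisfy $b_J\ge0$ and $\sum_Jb_J=1$, and $b_J\ge3^{-d}$ on $J$. The approximation property carries over by positivity and the Stone–Weierstrass theorem.

*Step 2: a polynomial with small hinge loss.* Put $Z_J:=\sum_iy_ib_J(x_i)$ and $p:=\sum_J\operatorname{sign}(Z_J)\,b_J$. Then $|p|\le1$ on the cube, and so $L(p)=n-\sum_J|Z_J|$. By the approximation property,

$$\liminf_{n\to\infty}\frac1n\sum_J|\mathbb EZ_J|\ \ge\ \sup\big\{\mathbb E_P\,y\phi(x):\ \phi\text{ continuous},\ |\phi|\le1\big\}=1-2\mathcal R_P .\tag{15}$$

By assumption there are $c>0$ and a set $S$ of positive volume such that $P(U\times\{y\})\ge c\operatorname{vol}(U\cap S)$ for all Borel sets $U$ and both labels $y$. At least $c'm^d$ boxes satisfy $\operatorname{vol}(J\cap S)\ge\operatorname{vol}(S)/(2m^d)$, where $c':=\operatorname{vol}(S)/(2\pi^d)$. At most $c'm^d/2$ boxes satisfy $\int b_J\,dP_X>2/(c'm^d)$. Hence there are constants $c_2,c_3>0$, depending on ϑ, and $\succeq n$ boxes with

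$$nP(J\times\{y\})\ge c_2\quad(y=\pm1),\qquad n\int b_J\,dP_X\le c_3 .$$

Fix such a box and a label $y$. Then $c_2\le nP(J\times\{y\})\le3^dc_3$. So for large $n$, with probability bounded away from 0, exactly $\lceil3^d(4c_3+1)\rceil$ samples fall into $J\times\{y\}$. Conditionally on this event, the sum of $b_J(x_i)$ over the other samples has mean at most $2c_3$. It is thus at most $4c_3$ with probability at least $1/2$, and in that case $yZ_J\ge1$. Since this holds for both labels,

$$\mathbb E|Z_J|-|\mathbb EZ_J|=2\min\{\mathbb E(Z_J)_+,\mathbb E(Z_J)_-\}\succeq1$$

for these boxes. Together with (15), this gives an $\eta>0$ with $\mathbb EL(p)\le(2\mathcal R_P-4\eta)n$ for large $n$. Changing one sample changes $\sum_J|Z_J|$ by at most 2. By McDiarmid's inequality, $L(p)\le(2\mathcal R_P-3\eta)n$ with high probability.

*Step 3: the norm of $f$.* Let $G(x):=e^{-\sigma^2|x|^2}$. The functions $\sqrt{(2\sigma^2)^{|\iota|}/\iota!}\;x^\iota G(x)$, $\iota\in\mathbb N_0^d$, form an orthonormal basis of the Gaussian RKHS on $\mathbb R^d$ (cf. [17]). By Bernstein's inequality, a polynomial of degree $D$ that is bounded by 1 on the cube has coefficients at most exponentially large in $D$. Consequently there is a constant $c$, depending only on $d$ and σ, such that for all $D\ge1$:

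- $\|G\tilde p\|_H\le c^D\sqrt{D!}\,\sup_{[-1,1]^d}|\tilde p|$ for every polynomial $\tilde p$ of degree at most $D$;
- every $w\in H$ is within uniform distance $c^D\|w\|_H/\sqrt{D!}$ of such a function $G\tilde p$.

Choose a fixed polynomial $p^*$ with $|Gp^*-1|\le\eta$ on the cube, and put $h:=Gp^*p$. With high probability $L(h)\le(2\mathcal R_P-2\eta)n$. For all $\nu\ge2\mathcal R_P-\eta$ and large $n$, Lemma 1 then gives

$$\|f\|\le\|h\|/\eta\le e^{O(m)}m^{dm}\le m^{2dm}.$$

Taking $D=5dm$, we see that $f$ is within uniform distance $o(1)$ of the space $V$ spanned by the constants and the functions $G\tilde p$ with $\deg\tilde p\le5dm$. For large $n$ we have $\dim V\le c_d\,\vartheta n$, where $c_d$ depends only on $d$.

*Step 4: the risk of $f$.* The sets $\{(x,y):yv(x)<t\}$, $v\in V$, $t\in\mathbb R$, form a class of VC-dimension at most $\dim V+1$. For a class of VC-dimension $D$, the expected uniform deviation between empirical and true probabilities is at most a universal constant times $\sqrt{D/n}$ (cf. [5]). We integrate over $t\in[-1,1]$ and apply McDiarmid's inequality. With high probability, for all $\nu\in[2\mathcal R_P-\eta,2\mathcal R_P)$ and all solutions,

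$$\mathbb E_P\,\ell(yf(x))\le L(f)/n+c_d'\sqrt\vartheta+o(1)\le2\mathcal R_P+c_d'\sqrt\vartheta+o(1),$$

where $c_d'$ depends only on $d$. Choosing ϑ with $c_d'\sqrt\vartheta<\varepsilon$ and applying (5) completes the proof. □
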